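\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ES}{\mathbb{E}_{\mathrm S}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\VarS}{\operatorname{Var}_{\mathrm S}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Poi}{\operatorname{Poi}}
\newcommand{\Ber}{\operatorname{Ber}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Dt}{\widetilde{\mathcal{D}}}
\newcommand{\Nt}{\widetilde{N}}
\newcommand{\Bt}{\widetilde{B}}
\newcommand{\thetahat}{\widehat{\theta}}

\title{A transfer principle from sampling to randomized experiments,\\ and its limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

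\begin{document}
\maketitle

\begin{abstract}
We ask which guarantees proved under i.i.d.\ sampling remain attainable in the design-based setting, where only the treatment assignment is random. The answer turns on whether the estimand is \emph{separable}, meaning a sum of functionals of the individual arms. Consider a Bernoulli or sequential design with known propensities bounded below. We convert any sum of arm-wise estimators into a design-based estimator with the same mean, and no larger variance or moment generating function. The comparison is with i.i.d.\ sampling from the finite population at a constant fraction of the sample size, and it holds in any dimension. Without separability, transfer can fail. With two arms and $k$ distinct covariate--outcome values per arm, $n$ randomized units are worth only order $n/\sqrt{k}$ i.i.d.\ draws in the worst case. For categorical outcomes and the average of a twice continuously differentiable functional over $d$ equal strata, the minimax absolute error over all designs and estimators is $(\kappa+o(1))\,d/n$ when $\sqrt n\ll d\ll n$. The constant $\kappa$ is explicit and vanishes exactly for separable functionals. Hence the barrier at $d\asymp\sqrt n$, which decorrelation removes for the average treatment effect, cannot be removed for any non-separable estimand of this form.
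\end{abstract}

\section{Introduction}

Randomized experiments are analyzed in two frameworks. In the super-population framework, subjects are i.i.d.\ draws from a distribution. In the design-based framework~\cite{Ney23}, covariates and potential outcomes are fixed, and only the assignment is random. The second framework assumes less, but most statistical theory has been written for the first. Neyman's formula suggests that nothing is lost: for the difference in means, the sampling variance bounds the randomization variance from above. Analogous results have been proved one procedure at a time, for example for least squares~\cite{Lin13,AAIW20}, the Lasso~\cite{BLZ16}, nonlinear adjustment~\cite{GB23} and the generalized method of moments~\cite{KMO26}.

High dimensions make these arguments delicate. Standard regression adjustment with $d$ covariates requires $d\ll\sqrt n$ in general~\cite{LD21}. Under sampling, this quadratic barrier is removed by splitting the data~\cite{WDTT16}. Su, Mou, Ding and Wainwright~\cite{SMDW23} removed it for the average treatment effect under randomization alone. They write each treatment indicator as the maximum of two independent Bernoulli variables, which recreates the independence that sample splitting needs. Their success raises a broader question:
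\begin{quote}
Can everything that is possible under i.i.d.\ sampling be achieved under randomization alone? If not, what exactly is lost?
\end{quote}

Our starting point is that the decomposition in~\cite{SMDW23} can be iterated indefinitely. In the limit it produces a Poisson process, so each arm contains an exact i.i.d.\ sample from its own finite population. The samples from different arms are dependent, because no unit can appear in two of them. We determine when this dependence matters.

\begin{itemize}
\item \emph{It is harmless for separable estimands.} Under Bernoulli or sequential designs with overlap, Neyman's inequality extends to arbitrary arm-wise estimators, for both variances and exponential moments, at a constant-factor cost in sample size (Theorem~\ref{thm:transfer}). Under Bernoulli designs, estimators that are asymptotically linear in mean square pay no first-order cost, and come with a conservative confidence interval (Proposition~\ref{prop:clt}).
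\item \emph{It is costly for general problems.} If each of two arms has $k$ distinct covariate--outcome values, the experiment can simulate order $n/\sqrt k$ draws per arm. In the worst case no design can do better (Theorem~\ref{thm:rate}).
\item \emph{Separability is the dividing line.} For categorical outcomes, every continuous non-separable functional of the two outcome distributions has worst-case bias of order at least $1/n$, whatever the design and estimator. For its average over $d$ equal strata the bound becomes $d/n$, provided the strata are large. For twice continuously differentiable functionals we find the exact constant (Theorem~\ref{thm:price}).
\end{itemize}
The transfer results apply to sampling guarantees that hold at the empirical law of the finite population, such as distribution-free guarantees. They do not apply to guarantees that require a density.

Section~\ref{sec:setup} describes the two models and the transfer method, and Section~\ref{sec:main} states the main guarantees. Section~\ref{sec:examples} applies them to regression adjustment, entropy and odds ratios. Section~\ref{sec:proofs} contains the main proofs, and Section~\ref{sec:discussion} lists open problems.

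\paragraph{Connection to existing methodology:}
The relation between samples with and without replacement is classical~\cite{Bas58}, as is subsampling a survey to obtain a simpler design~\cite{HOS97}. Rejection sampling has also been used to replay logged bandit data~\cite{LCLW11}. Lemma~\ref{lem:construction} combines these ideas, and we claim no novelty for a single arm. Our contribution concerns the interaction between arms. The proof of the exponential inequality uses the duality between entropy and exponential moments, as in~\cite{CC09}.

Recent design-based work gives learner-agnostic results for means and average effects, through conditional cross-fitting~\cite{LSLD25,ADHT26} or martingales~\cite{LZ26}. For the average effect, the two frameworks are compared in~\cite{DLM17,SBF26}. Theorem~\ref{thm:transfer} instead treats arbitrary arm-wise estimators, including nonlinear and biased ones.

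The upper bound in Theorem~\ref{thm:rate} has the form of Stam's bound for sampling without replacement~\cite{Sta78}. The lower bound is closest to the work of Garg et al.~\cite{GPSV23}, who show that testing the average of non-identical distributions is hard given one draw from each. Here the difficulty arises even though each arm alone supplies an i.i.d.\ sample. Optimization over couplings of potential outcomes is familiar from variance bounds~\cite{AGL14}. Theorem~\ref{thm:price} shows that it also governs the minimax risk of point estimation.

\paragraph{Notation:}
We write $[n]=\{1,\dots,n\}$ and $\|v\|_n^2=n^{-1}\sum_i v_i^2$. For matrices, $\langle M,\gamma\rangle=\sum_{a,b}M_{ab}\gamma_{ab}$. The symbols $\E$ and $\Var$ refer to the design and any auxiliary randomness, while $\ES$ and $\VarS$ refer to the sampling model. RMSE stands for root mean squared error.

\section{Problem set-up and the transfer method}\label{sec:setup}

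\subsection{Problem set-up}

There are $n$ units and $K\ge2$ arms. Unit $i$ has a known covariate $x_i$ and fixed potential outcomes $y_i(1),\dots,y_i(K)$, with values in arbitrary spaces. We observe its arm $T_i$ and the outcome $y_i(T_i)$. Let
\[
P_t=\frac1n\sum_{i=1}^n\delta_{(x_i,\,y_i(t))}
\]
be the empirical law of arm $t$. An estimand is a functional $\theta(P_1,\dots,P_K)$. It is \emph{separable} if $\theta=\sum_t\theta_t(P_t)$. Contrasts of means, quantiles, entropies and arm-specific regression coefficients are separable. Distances between arms, the variance of subgroup effects and coefficients of pooled logistic regressions generally are not.

Our positive results concern \emph{sequential designs with overlap}. Units are assigned in order, and the propensities satisfy
\begin{equation}\label{eq:overlap}
e_{it}:=\Prob(T_i=t\mid T_1,\dots,T_{i-1})\ \ge\ \pi_t>0 .
\end{equation}
Each $e_{it}$ is a known function of the covariates and of the assignments and outcomes observed before unit $i$. This includes Markov and outcome-adaptive designs. The \emph{Bernoulli design} is the case $e_{it}=\pi_t$.

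Unless stated otherwise, our lower bounds hold for \emph{every design}. By this we mean any rule that reveals at most one potential outcome per unit. It may choose units and arms using the covariates, the outcomes revealed so far and independent randomness.

\subsection{The sampling model}

Fix rates $\lambda_t>0$. In the \emph{sampling model}, the analyst observes independent samples $\D_1,\dots,\D_K$, where $\D_t$ consists of $\Poi(n\lambda_t)$ i.i.d.\ draws from $P_t$. Equivalently, $\D_t$ is the multiset that contains $N_{it}$ copies of $(x_i,y_i(t))$, for independent $N_{it}\sim\Poi(\lambda_t)$. With $\lambda_t=\pi_t$ and $\sum_t\pi_t=1$, this is the usual super-population experiment with $\Poi(n)$ subjects. Procedures in this model may be randomized and may use the known covariate distribution.

The Poisson sample size is a convenience. A procedure designed for $m\le n\lambda_t/2$ draws can use $m$ of them chosen at random, and there are too few with probability at most $e^{-n\lambda_t/8}$.

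\subsection{Transfer via exclusive resampling}

Put $a_t=1-e^{-\lambda_t}$, and call the rates \emph{admissible} if $a_t\le\pi_t$ for all $t$. Let $\phi_1,\dots,\phi_K$ be real-valued estimators, where $\phi_t$ uses $\D_t$ only and is integrable in the sampling model. Write $\phi=\sum_t\phi_t(\D_t)$.

\begin{itemize}
\item \textbf{Step I:} Treat the units independently given the data. If $T_i=t$, then with probability $a_t/e_{it}$ draw $\Nt_{it}$ from $\Poi(\lambda_t)$ conditioned to be positive. Set all other counts to zero. Let $\Dt_t$ contain $\Nt_{it}$ copies of $(x_i,y_i(t))$.
\item \textbf{Step II:} Average over Step I to obtain the \emph{transferred estimator}
\begin{equation}\label{eq:transfer}
\thetahat=\sum_{t=1}^K\E\big[\phi_t(\Dt_t)\mid T\big].
\end{equation}
\end{itemize}
Only observed outcomes enter these steps. Replacing the expectation by an average of $B$ simulations preserves the mean, and adds at most $(K/B)\VarS(\phi)$ to the variance.

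\subsection{Properties of the resampled arms}

\begin{lemma}\label{lem:construction}
Assume~\eqref{eq:overlap} and admissible rates. Step I can be realized through labels $A_i\in\{0,1,\dots,K\}$ with the following properties.
\begin{enumerate}
\item[(a)] The $A_i$ are i.i.d.\ with $\Prob(A_i=t)=\pi_t$ for $t\ge1$, and $A_i\in\{0,T_i\}$.
\item[(b)] Given $(A,T)$, the units are independent, and $\Nt_{it}$ is positive with probability $(a_t/\pi_t)\one\{A_i=t\}$. When positive, it has the conditioned Poisson law.
\item[(c)] For each $t$, the sample $\Dt_t$ has exactly the law of $\D_t$.
\end{enumerate}
\end{lemma}
\noindent See Appendix~\ref{app:construction} for the proof.

By part (c), arm-wise confidence intervals keep their coverage, and they can be added using a union bound. The joint law of the arms is not preserved, since $\Nt_{it}\Nt_{iu}=0$ for $t\ne u$.

\section{Main guarantees}\label{sec:main}

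We give the transfer results first and their limits afterwards.

\subsection{Non-asymptotic bounds for separable estimands}

\begin{theorem}\label{thm:transfer}
Consider any sequential design satisfying~\eqref{eq:overlap}, any population, and any integrable arm-wise estimators.
\begin{enumerate}
\item[(a)] If the rates are admissible, then $\E\,\thetahat=\ES\,\phi$.
\item[(b)] If $\lambda_t\le\log(1+\pi_t)$ for all $t$, then $\Var(\thetahat)\le\VarS(\phi)$.
\item[(c)] If $\lambda_t\le\pi_t/2$ for all $t$, then $\E\,e^{u\thetahat}\le\ES\,e^{u\phi}$ for all $u\in\mathbb R$.
\end{enumerate}
Part (b) is sharp. Under a two-arm Bernoulli design, suppose that $\lambda_t>\log(1+\pi_t)$ in both arms. Then there are arm-wise estimators for which no design-based estimator has the same mean and no larger variance on all populations.
\end{theorem}
\noindent See Section~\ref{sec:proof-transfer} for the proof.

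These inequalities hold population by population, with no dependence on $K$ or on the dimension. Oracle inequalities for mean squared error therefore transfer with their constants, as do Chernoff bounds. In a balanced two-arm experiment, part (b) compares $n$ randomized units with $2\log(3/2)\,n\approx0.81\,n$ sampled subjects.

Sampling estimators that use the arms jointly can also be transferred, provided that the estimand is separable.

\begin{corollary}\label{cor:minimax}
Assume~\eqref{eq:overlap} and admissible rates, and let $\theta$ be separable. Fix the covariates, and consider the populations whose outcome vector in arm $t$ lies in a given set $\mathcal Y_t$, for each $t$. Over this class, the design-based minimax RMSE is at most $K$ times the minimax RMSE in the sampling model.
\end{corollary}
\noindent See Appendix~\ref{app:corollaries} for the proof.

\subsection{Asymptotic normality and inference}

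For estimators with a linear expansion, even the constant-factor cost disappears. Take a Bernoulli design with fixed $K$ and $\pi_t$, set $\lambda_t=\pi_t$, and write
\begin{equation}\label{eq:linear}
\phi_t(\D_t)=\theta_t(P_t)+\frac1{n\pi_t}\sum_{i=1}^n(N_{it}-\pi_t)\psi_{it}+R_t ,
\end{equation}
where the influence values $\psi_{it}$ are deterministic. They need not be known. Define
\[
\thetahat_{\rm oracle}=\theta+\frac1n\sum_{i,t}\Big(\frac{\one\{T_i=t\}}{\pi_t}-1\Big)\psi_{it},
\qquad
V_n=\sum_t\frac{\|\psi_{\cdot t}\|_n^2}{\pi_t},
\qquad
\sigma_n^2=V_n-\Big\|\sum_t\psi_{\cdot t}\Big\|_n^2 .
\]
Here $\sigma_n^2/n$ is the variance of the oracle, and $V_n$ is Neyman's upper bound on $\sigma_n^2$.

\begin{proposition}\label{prop:clt}
In this setting, $\{\E(\thetahat-\thetahat_{\rm oracle})^2\}^{1/2}\le\sum_t(\ES R_t^2)^{1/2}$. Suppose in addition that $n\ES R_t^2\to0$ and $n^{-1}\sum_i\psi_{it}^4=O(1)$ for each $t$, and that $\liminf\sigma_n^2>0$. Then
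\[
\frac{\sqrt n(\thetahat-\theta)}{\sigma_n}\Rightarrow\mathcal N(0,1),
\qquad
\widehat V:=\sum_t\frac n{\pi_t}\Var\big(\phi_t(\Dt_t)\mid T\big)=V_n+o_\Prob(1).
\]
Hence $\thetahat\pm z_{1-\alpha/2}(\widehat V/n)^{1/2}$ has asymptotic coverage at least $1-\alpha$.
\end{proposition}
\noindent See Section~\ref{sec:proof-clt} for the proof.

\subsection{The exchange rate for arbitrary problems}

From now on there are two arms. To transfer every procedure, one must simulate the pair $(\D_1,\D_2)$ from the observed data. The next theorem determines the sample size at which this becomes impossible.

We use \emph{stratified populations}, in which the covariate is the label of one of $d$ strata, each of size $s=n/d$. Let $\tau_j$ be the average effect in stratum $j$, and put $H=d^{-1}\sum_j\tau_j^2$.

\begin{theorem}\label{thm:rate}
Let $\lambda_1=\lambda_2=\lambda\le1$.
\begin{enumerate}
\item[(a)] Assume~\eqref{eq:overlap} and $\lambda\le\min(\pi_1,\pi_2)$. There is a randomization of the observed data whose output is within total variation distance $\lambda\sqrt k$ of $(\D_1,\D_2)$, whenever $P_2$ has at most $k$ atoms.
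\item[(b)] Consider stratified populations with outcomes in $\{-1,1\}$, and the problem of testing $H=0$ against $H\ge2/s$. In the sampling model, some test has worst-case error probabilities summing to at most $32/(d\lambda^2)$. Under every design and for every test, this sum is at least $1-8/d$.
\end{enumerate}
\end{theorem}
\noindent See Section~\ref{sec:proof-rate} for the proof.

In part (b), each arm has at most $k=2d$ atoms, and it follows that every simulator has total variation error at least $1/2-20/(d\lambda^2)$ on some population. The two parts therefore locate the threshold at order $n/\sqrt k$ draws per arm. When $k$ is of order $n$, only order $\sqrt n$ draws remain. By Lemma~\ref{lem:construction}, either arm alone supplies order $n$ exact draws.

\subsection{The exact price of non-separability}

Let the outcomes take values in a fixed finite set, and let $\Delta$ be the simplex of distributions on it. In a stratified population, let $p_j,q_j\in\Delta$ be the distributions of the two potential outcomes in stratum $j$. For a continuous function $g$ on $\Delta\times\Delta$, consider
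\begin{equation}\label{eq:theta-g}
\theta_g=\frac1d\sum_{j=1}^d g(p_j,q_j).
\end{equation}
The case $d=1$ is allowed. Call $g$ separable if $g(p,q)=g_1(p)+g_2(q)$. We say that $g$ is $C^r$ if it has a $C^r$ extension to a neighborhood of $\Delta\times\Delta$.

For a $C^2$ function, let $M(p,q)$ be the matrix with entries $\partial^2g/\partial p_a\partial q_b$. With $\Pi(p,q)$ denoting the set of couplings of $p$ and $q$, define
\begin{equation}\label{eq:kappa}
\kappa(g)=\frac12\max_{p,q\in\Delta}\ \max_{\gamma,\gamma'\in\Pi(p,q)}\big\langle M(p,q),\gamma-\gamma'\big\rangle .
\end{equation}
Below, constants may depend on $g$, $r$, $\pi_t$ and $\lambda_t$, but not on $d$ or $s$. The $o(1)$ terms refer to $s\to\infty$ and are uniform in $d$. Worst cases are over all stratified populations.

\begin{theorem}\label{thm:price}
\begin{enumerate}
\item[(a)] If $g$ is continuous and not separable, there is a $c>0$ such that, for all large $s$, every design and estimator have worst-case absolute bias at least $c/s$.
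\item[(b)] Let $g$ be $C^2$. Then $\kappa(g)=0$ if and only if $g$ is separable. Every design and estimator have worst-case absolute bias at least $(\kappa(g)-o(1))/s$. Under a Bernoulli design, some estimator satisfies
\[
\max\E|\thetahat-\theta_g|\le\frac{\kappa(g)+o(1)}{s}+\frac C{\sqrt n}.
\]
\item[(c)] Let $g$ be $C^{2r}$ for an integer $r\ge1$. In the sampling model, some estimator has worst-case RMSE at most $C(n^{-1/2}+s^{-r})$. If $g$ is separable, the same rate is attained under every sequential design satisfying~\eqref{eq:overlap}.
\end{enumerate}
\end{theorem}
\noindent See Section~\ref{sec:proof-price} for the proof.

When $\sqrt n\ll d\ll n$, part (b) shows that the minimax absolute error over all designs and estimators is $(\kappa(g)+o(1))\,d/n$. The Bernoulli design attains it.

Now let $g$ be infinitely differentiable, and let $d\le n^{1-\epsilon}$ for a fixed $\epsilon>0$. Sampling permits root-$n$ estimation throughout this range. Randomization does so too if $g$ is separable. Otherwise it does so only when $d=O(\sqrt n)$.

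The hard populations for part (b) are i.i.d.\ draws from two super-populations with the same marginals. They differ only in how each unit's potential outcomes are paired, which no design can reveal.

\section{Some consequences for specific problems}\label{sec:examples}

The corollaries in this section are proved in Appendix~\ref{app:corollaries}.

\subsection{Regression adjustment}

Let $\tau=n^{-1}\sum_i\{y_i(1)-y_i(2)\}$. Suppose that a learner, trained on a sample from $P_t$ at rate $\lambda_t/2$, returns $\widehat f$ with $\ES\|\widehat f-f_t^*\|_n^2\le\varepsilon_t^2$. Here $f_t^*$ is any fixed function, and we put $r_{it}=y_i(t)-f_t^*(x_i)$. Split $\D_t$ by fair coins into $\D_t^1$ and $\D_t^2$, train $\widehat f^{\,h}$ on $\D_t^h$, and form the cross-fitted mean
\[
\widehat\mu_t=\frac12\sum_{h=1}^2\Big\{\frac1n\sum_{i=1}^n\widehat f^{\,h}(x_i)+\frac2{n\lambda_t}\sum_{(x,y)\in\D_t^{3-h}}\big(y-\widehat f^{\,h}(x)\big)\Big\}.
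\]
Let $\widehat\tau$ be the transfer of $\widehat\mu_1-\widehat\mu_2$. Let $\widehat\tau_{\rm oracle}$ be the usual adjusted estimator that uses $f_1^*$ and $f_2^*$.

\begin{corollary}\label{cor:adjust}
Under~\eqref{eq:overlap} with admissible rates, $\widehat\tau$ is exactly unbiased.
\begin{enumerate}
\item[(a)] Under a Bernoulli design with $\lambda_t=\pi_t$, we have $\{n\E(\widehat\tau-\widehat\tau_{\rm oracle})^2\}^{1/2}\le\sum_t\varepsilon_t\sqrt{2/\pi_t}$.
\item[(b)] If $\lambda_t=\log(1+\pi_t)$, then $n\Var(\widehat\tau)\le\sum_t(\|r_{\cdot t}\|_n+\sqrt2\,\varepsilon_t)^2/\lambda_t$.
\end{enumerate}
\end{corollary}

Part (a) recovers the conclusion of~\cite{SMDW23,LSLD25} that consistency suffices for oracle behavior, here from a mean-square guarantee under i.i.d.\ sampling. Part (b) applies to outcome-adaptive experiments, and the learner may use later units to adjust earlier ones.

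\subsection{Effects on entropy}

Suppose that outcomes fall in $k$ known categories, with $2\le k\le n$. The estimand is the difference between the Shannon entropies of the two arms. From $m\gtrsim k/\log k$ i.i.d.\ draws, an entropy can be estimated with RMSE of order $k/(m\log k)+(\log k)/\sqrt m$, uniformly over all distributions~\cite{WY16}. Corollary~\ref{cor:minimax} then gives design-based RMSE
\[
O\Big(\frac k{n\log k}+\frac{\log k}{\sqrt n}\Big)
\]
under any sequential design with fixed overlap. The effect is thus consistently estimable even when $k=n$.

\subsection{Heterogeneity and odds ratios}

For binary outcomes, identify $p$ and $q$ with success probabilities. Formula~\eqref{eq:kappa} becomes
\[
\kappa(g)=\tfrac12\max_{p,q}\,|\partial_p\partial_qg(p,q)|\,\min(p,q,1-p,1-q).
\]
For example, the mean squared subgroup effect has $g=(p-q)^2$, and so its minimax error is asymptotic to $d/(2n)$ when $\sqrt n\ll d\ll n$.

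The same obstruction affects two standard summaries of clinical trials. The first is the Mantel--Haenszel log odds ratio
\[
\beta_{\rm MH}=\log\frac{\sum_jp_j(1-q_j)}{\sum_jq_j(1-p_j)} .
\]
The second is the treatment coefficient $\beta_{\rm LR}$ in the population logistic regression with stratum intercepts. It minimizes $\sum_j\inf_\alpha\{L(p_j,\alpha+\beta)+L(q_j,\alpha)\}$ over $\beta$, where $L(p,u)=\log(1+e^u)-pu$. Both are finite on the class $\mathcal P$ of populations with $d^{-1}\sum_j(|p_j-\frac23|+|q_j-\frac13|)\le\frac1{20}$.

\begin{corollary}\label{cor:odds}
Let $\sqrt n\ll d\ll n$, and let $\beta$ be either $\beta_{\rm MH}$ or $\beta_{\rm LR}$. For every design and estimator,
\[
\max_{\mathcal P}\ \Prob\Big(|\widehat\beta-\beta|\ge\frac d{2n}\Big)\ge\frac12-o(1).
\]
In the sampling model with fixed rates, $\beta_{\rm MH}$ can be estimated with error $O_\Prob(n^{-1/2})$, uniformly over $\mathcal P$ and over all $d\le n$.
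\end{corollary}

The good behavior of the Mantel--Haenszel estimator with sparse strata is classical under sampling~\cite{Bre81}. The corollary shows that no estimator reproduces it for the finite-population target.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:transfer}}\label{sec:proof-transfer}

Part (a) follows from Lemma~\ref{lem:construction}(c). For the other parts, note that their conditions imply admissibility. Put $F_t=\E[\phi_t(\Dt_t)\mid A]$. Lemma~\ref{lem:construction}(b) gives $\thetahat=\E[\sum_tF_t\mid T]$. By Jensen's inequality, it suffices to prove (b) and (c) with $\sum_tF_t$ in place of $\thetahat$.

Let $B_{it}=\one\{N_{it}>0\}$ and $\Bt_{it}=\one\{\Nt_{it}>0\}$, and define $f_t(B_{\cdot t})=\ES[\phi_t\mid B_{\cdot t}]$. Positive counts have the same conditional law in both models, so $F_t=\E[f_t(\Bt_{\cdot t})\mid A]$.

\paragraph{Proof of part (b):}
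Expand $f_t$ in the orthogonal basis of products:
\[
f_t(B_{\cdot t})=\sum_{S\subseteq[n]}c_t(S)\prod_{i\in S}\Big(\frac{B_{it}}{a_t}-1\Big).
\]
Each factor has variance $(1-a_t)/a_t=1/(e^{\lambda_t}-1)\ge1/\pi_t$. Hence
\begin{equation}\label{eq:var-lower}
\VarS(\phi_t)\ge\VarS(f_t)\ge\sum_{S\ne\emptyset}c_t(S)^2\pi_t^{-|S|}.
\end{equation}
Given $A$, the $\Bt_{it}$ are independent over $i$, with $\E[\Bt_{it}/a_t\mid A]=\one\{A_i=t\}/\pi_t$. Therefore $\sum_tF_t=\sum_SW_S$, where
\[
W_S=\sum_tc_t(S)\prod_{i\in S}\Big(\frac{\one\{A_i=t\}}{\pi_t}-1\Big).
\]
Since the $A_i$ are independent, the $W_S$ are orthogonal. Let $\E_i$ denote integration over $A_i$. For $S\ne\emptyset$, the variable $W_S$ is the image under the orthogonal projection $\prod_{i\in S}(I-\E_i)$ of
\[
U_S=\sum_tc_t(S)\,\pi_t^{-|S|}\,\one\{A_i=t\text{ for all }i\in S\}.
\]
The events in this sum are disjoint, so $\E W_S^2\le\E U_S^2=\sum_tc_t(S)^2\pi_t^{-|S|}$. Summing over $S\neq\emptyset$ and using~\eqref{eq:var-lower} gives $\Var(\sum_tF_t)\le\sum_t\VarS(\phi_t)=\VarS(\phi)$.

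\paragraph{Proof of part (c):}
Let $\mu$ be the law of $A_1$, and put $h(x)=x\log x-x+1$. We first prove that, for every law $\rho\ll\mu$,
\begin{equation}\label{eq:single}
\sum_{t=1}^K\KL\big(\Ber(a_t\rho_t/\pi_t)\,\|\,\Ber(a_t)\big)\le\KL(\rho\,\|\,\mu).
\end{equation}
For $x\in[0,1/\pi_t]$, put $k_t(x)=\KL(\Ber(a_tx)\|\Ber(a_t))$. Since $a_t\le\lambda_t\le\pi_t/2$, we have $a_tx\le1/2$, and thus
\[
k_t''(x)=\frac{a_t}{x(1-a_tx)}\le\frac{\pi_t}x=\pi_th''(x)\qquad\text{for }x>0.
\]
Both $k_t$ and $h$ vanish to first order at $x=1$, so $k_t\le\pi_th$. Also $\KL(\rho\|\mu)=\sum_{t\geq 0}\mu_th(\rho_t/\mu_t)$, where the sum is over the support of $\mu$ and all terms are non-negative. This proves~\eqref{eq:single}.

Now give $A$ an arbitrary law $\nu\ll\mu^{\otimes n}$, generate $\Bt$ from $A$ as before, and let $\nu_t$ be the law of $\Bt_{\cdot t}$. Write $\mathcal L$ for a conditional law. Given $A_{<i}$, the variable $\Bt_{it}$ is independent of $\Bt_{<i,t}$. The chain rule and convexity give
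\[
\KL\big(\nu_t\|\Ber(a_t)^{\otimes n}\big)\le\sum_i\E_\nu\KL\big(\mathcal L(\Bt_{it}\mid A_{<i})\,\|\,\Ber(a_t)\big).
\]
Sum over $t$, apply~\eqref{eq:single} to $\rho=\mathcal L(A_i\mid A_{<i})$, and use the chain rule again. This yields
\[
\sum_t\KL\big(\nu_t\|\Ber(a_t)^{\otimes n}\big)\le\KL(\nu\|\mu^{\otimes n}).
\]
By the Gibbs variational formula,
\begin{align*}
\log\E e^{u\sum_tF_t}
&=\sup_\nu\Big\{u\sum_t\E_{\nu_t}f_t-\KL(\nu\|\mu^{\otimes n})\Big\}\\
&\le\sum_t\sup_{\nu_t}\Big\{u\E_{\nu_t}f_t-\KL\big(\nu_t\|\Ber(a_t)^{\otimes n}\big)\Big\}
=\sum_t\log\ES e^{uf_t}.
\end{align*}
Jensen's inequality and independence of the arms bound the last sum by $\log\ES e^{u\phi}$.

\paragraph{Sharpness:}
Take $x_i=i$ and outcomes in $\{-1,1\}$. Let $\phi_t=\pm(na_t)^{-1}\sum_iB_{it}y_i(t)$, with a plus sign for $t=1$ and a minus sign for $t=2$. Then $\phi$ is unbiased for $\tau$, and
\[
n\VarS(\phi)=\sum_t\frac1{e^{\lambda_t}-1}<\frac1{\pi_1}+\frac1{\pi_2}=\frac1{\pi_1\pi_2}.
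\]
We show that every design-unbiased $\widehat\tau$ has $n\Var(\widehat\tau)\ge1/(\pi_1\pi_2)$ on some population. The argument is in the spirit of~\cite{GJ65}.

Consider populations with $y(1)=y(2)=\xi\in\{-1,1\}^n$. Fix $i$ and $\xi_{-i}$, and let $b_t(v)=\E[\widehat\tau\mid T_i=t]$ when $y_i(t)=v$. Unbiasedness gives $\pi_1b_1(v)+\pi_2b_2(w)=(v-w)/n$ for all $v,w\in\{-1,1\}$. Hence the values of $b_1-b_2$ at $1$ and $-1$ differ by $2/(n\pi_1\pi_2)$. It follows that
\[
\Var\big(\E[\widehat\tau\mid T_i]\big)=\pi_1\pi_2\{b_1(\xi_i)-b_2(\xi_i)\}^2
\]
is at least $1/(n^2\pi_1\pi_2)$ on average over $\xi_i$. Since $\Var(\widehat\tau)\ge\sum_i\Var(\E[\widehat\tau\mid T_i])$, averaging over $\xi$ proves the claim. \qed

\subsection{Proof of Proposition~\ref{prop:clt}}\label{sec:proof-clt}

By Lemma~\ref{lem:construction}, the expansion~\eqref{eq:linear} holds with $\Nt$ in place of $N$, and its remainder $\widetilde R_t$ has the law of $R_t$. With $\lambda_t=\pi_t$, the first two moments of $\Nt_{it}$ are $\pi_t$ and $\pi_t+\pi_t^2$, and $\Nt_{it}$ vanishes unless $T_i=t$. Hence
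\[
\E[\Nt_{it}\mid T]=\one\{T_i=t\},\qquad\Var(\Nt_{it}\mid T)=\pi_t\one\{T_i=t\}.
\]
The first identity gives $\thetahat-\thetahat_{\rm oracle}=\sum_t\E[\widetilde R_t\mid T]$. The mean-square bound follows from the inequalities of Jensen and Minkowski. The oracle is an average of independent terms that satisfy Lyapunov's condition, which gives the normal limit.

Let $L_t$ be the linear term of the expansion. The second identity and Chebyshev's inequality give
\[
\frac n{\pi_t}\Var(L_t\mid T)=\frac1{n\pi_t^2}\sum_i\one\{T_i=t\}\psi_{it}^2=\frac{\|\psi_{\cdot t}\|_n^2}{\pi_t}+o_\Prob(1).
\]
The conditional standard deviations of $\phi_t(\Dt_t)$ and $L_t$ differ by at most $\E[\widetilde R_t^2\mid T]^{1/2}=o_\Prob(n^{-1/2})$. Thus $\widehat V=V_n+o_\Prob(1)$, and coverage follows from $V_n\ge\sigma_n^2$. \qed

\subsection{Proof of Theorem~\ref{thm:rate}}\label{sec:proof-rate}

The lower bounds here and in Section~\ref{sec:proof-price} rest on the following fact.

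\begin{lemma}\label{lem:recouple}
Fix the covariates, and draw the pairs $(y_i(1),y_i(2))$ independently over $i$. Under every design, the law of the observed data depends only on the $2n$ marginal laws.
\end{lemma}
\begin{proof}
At each step the design selects a new unit and an arm, based on a history that involves only other units. Given this history, the revealed outcome has its marginal law. The claim follows by induction on the steps.
\end{proof}

\paragraph{Proof of part (a):}
Use the labels $A_i$ of Lemma~\ref{lem:construction}, and generate $\Nt_{i1}$ as before. If $A_i=2$, then with probability $e^{-\lambda}(1-e^{-\lambda e^\lambda})/\pi_2$ draw $\Nt_{i2}$ from $\Poi(\lambda e^\lambda)$ conditioned to be positive. Otherwise set $\Nt_{i2}=0$. This probability is at most $\lambda/\pi_2\le1$.

The units are independent, and $\Nt_{i1}\sim\Poi(\lambda)$. Given $\Nt_{i1}=0$ we have $\Nt_{i2}\sim\Poi(\lambda e^\lambda)$, and otherwise $\Nt_{i2}=0$.

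Let an atom $b$ of $P_2$ be shared by $n_b$ units. Given $\Nt_{\cdot1}$, the counts of the atoms in the second sample are independent Poisson variables with means
\[
\nu_b'=\lambda e^\lambda\,\#\{i\text{ in atom }b:\Nt_{i1}=0\}.
\]
In the sampling model the means are $\nu_b=\lambda n_b$. We have $\E\nu_b'=\nu_b$ and $\Var(\nu_b')=\lambda^2n_b(e^\lambda-1)$. Moreover, $\KL(\Poi(\nu')\|\Poi(\nu))\le(\nu'-\nu)^2/\nu$. By the chain rule, the divergence between the two joint laws is at most $k\lambda(e^\lambda-1)\le2k\lambda^2$. Pinsker's inequality completes the proof.

\paragraph{Proof of part (b):}
In the sampling model, give a draw with outcome $y$ the mark $w=y/(\lambda s)$ in arm 1 and $w=-y/(\lambda s)$ in arm 2. Let $U_j$ be the sum of $ww'$ over ordered pairs of distinct draws in stratum $j$. The marks form a Poisson process with $\int w=\tau_j$ and $\int w^2=v:=2/(\lambda s)$. The moment formulas for Poisson processes give $\ES U_j=\tau_j^2$ and $\VarS(U_j)=4\tau_j^2v+2v^2$.

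Thus $\widehat H=d^{-1}\sum_jU_j$ has mean $H$ and variance $(4Hv+2v^2)/d$. Reject when $\widehat H\ge1/s$. By Chebyshev's inequality, the error probability is at most $8/(d\lambda^2)$ when $H=0$. When $H\ge2/s$, it is at most
\[
\frac1d\Big(\frac{16v}H+\frac{8v^2}{H^2}\Big)\le\frac{24}{d\lambda^2}.
\]

For the lower bound, let $\xi_i$ be independent uniform signs. Compare the random population $y(1)=y(2)=\xi$ with the random population $y(1)=\xi$, $y(2)=-\xi$. By Lemma~\ref{lem:recouple}, the data have the same law in both cases. In the first, $H=0$. In the second, $H=(4/d)\sum_j\bar\xi_j^{\,2}$, where $\bar\xi_j$ is the mean sign in stratum $j$. This has mean $4/s$ and variance at most $32/(ds^2)$, so $\Prob(H<2/s)\le8/d$. If a test rejects with probability $\omega$ under the common law of the data, its two worst-case errors are at least $\omega$ and $1-\omega-8/d$. \qed

\subsection{Proof of Theorem~\ref{thm:price}}\label{sec:proof-price}

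Suppose that two random populations have independent units and the same marginals, and that their values of $\E\theta_g$ differ by $\delta$. By Lemma~\ref{lem:recouple}, any estimator has the same overall mean under both. Its absolute bias is then at least $\delta/2$ on some population. We use the same construction in every stratum, so it suffices to analyze one.

\paragraph{Proof of part (a):}
Call a direction \emph{elementary} if it moves mass from one outcome category to another. The increment of $g$ over a rectangle with directions $\alpha,\beta$ and sides $h_1,h_2$ is
\[
\varrho=g(p+h_1\alpha,q+h_2\beta)-g(p+h_1\alpha,q)-g(p,q+h_2\beta)+g(p,q).
\]
Any two interior points of $\Delta$ are joined by a finite interior path of elementary moves, and increments add along such paths. If all interior elementary rectangles had zero increment, $g$ would be separable on the interior, and hence everywhere by continuity. So fix an interior elementary rectangle with $h_1,h_2>0$ and $\varrho\ne0$. Say that $\alpha$ moves mass from $a'$ to $a$, and that $\beta$ moves mass from $b'$ to $b$. Choose $\eta>0$ smaller than every coordinate on the rectangle.

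Let $m=\lfloor\eta s\rfloor$ units be random. Their outcomes are uniform on $\{a,a'\}$ in arm 1 and on $\{b,b'\}$ in arm 2. The indicators of $a$ and $b$ have correlation $z\in[0,1]$, which does not affect the marginals.

Put $L_1=\lfloor h_1s\rfloor$ and $L_2=\lfloor h_2s\rfloor$. For integers $0\le u<L_1$ and $0\le v<L_2$, fix the outcomes of the remaining units so that
\[
\E(p_j,q_j)=(p+u\alpha/s,\ q+v\beta/s)+O(1/s).
\]
We do so in such a way that increasing $u$ moves one unit from $a'$ to $a$, and increasing $v$ moves one unit from $b'$ to $b$. This is possible for large $s$ by the choice of $\eta$.

Let $G_{uv}(z)=\E g(p_j,q_j)$. Differentiating the product law one unit at a time shows that $G_{uv}'(z)$ equals $m/4$ times the expected increment of $g$ over a rectangle with both sides $1/s$. The corner of this small rectangle is a point of the $(u,v)$ grid, translated by the contribution of the other $m-1$ random units. The law of the translation does not depend on $(u,v)$.

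The sum over $(u,v)$ therefore telescopes to $m/4$ times the expected increment over one large rectangle. Its corners converge in probability to those of the fixed rectangle, uniformly in $z$. By continuity,
\[
\frac1{L_1L_2}\sum_{u,v}\{G_{uv}(1)-G_{uv}(0)\}=\frac{m(\varrho+o(1))}{4L_1L_2}=\frac{\eta\varrho+o(1)}{4h_1h_2\,s}.
\]
Some pair $(u,v)$ gives a gap of at least this absolute size, which proves (a).

\paragraph{Proof of part (b):}
The differences $\gamma-\gamma'$ in~\eqref{eq:kappa} lie in the span of the matrices $\alpha\beta^\top$, where the entries of $\alpha$ and of $\beta$ sum to zero. At interior points, $pq^\top+\epsilon\alpha\beta^\top$ is a coupling for all small $|\epsilon|$. Hence $\kappa(g)=0$ if and only if $\alpha^\top M\beta$ vanishes identically for all such $\alpha,\beta$. By integration, this is equivalent to separability.

For the lower bound, draw the units i.i.d.\ from $\gamma\in\Pi(p,q)$. Then $\Cov(p_j,q_j)=(\gamma-pq^\top)/s$, and the within-arm covariances do not depend on $\gamma$. The fourth central moments are $O(s^{-2})$, so Taylor's theorem gives
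\begin{equation}\label{eq:expansion}
\E g(p_j,q_j)=g(p,q)+\frac{w(p,q)+\langle M(p,q),\gamma\rangle}s+o(1/s),
\end{equation}
where $w$ does not depend on $\gamma$. The maximizers in~\eqref{eq:kappa} produce a gap of $(2\kappa(g)+o(1))/s$.

For the upper bound, fix a stratum with joint outcome distribution $\gamma$ and marginals $p,q$. Let $\widehat p,\widehat q$ be the empirical distributions in the two arms, defined arbitrarily for an empty arm. The arm sizes satisfy $s_t\ge\pi_ts/2$ except with exponentially small probability. Given such sizes, the stratum is completely randomized. Thus $\widehat p$ and $\widehat q$ are unbiased, have fourth central moments $O(s^{-2})$, and satisfy
\[
\Cov(\widehat p)=\Big(\frac1{s_1}-\frac1s\Big)\frac s{s-1}(\diag p-pp^\top),
\qquad
\Cov(\widehat p,\widehat q)=-\frac{\gamma-pq^\top}{s-1},
\]
with the analogous formula for $\Cov(\widehat q)$. Taylor's theorem gives, uniformly over populations,
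\[
\E g(\widehat p,\widehat q)=g(p,q)+\frac{u(p,q)-\langle M(p,q),\gamma\rangle}s+o(1/s),
\]
where
\[
u=\frac{1-\pi_1}{2\pi_1}\langle\nabla_p^2g,\diag p-pp^\top\rangle+\frac{1-\pi_2}{2\pi_2}\langle\nabla_q^2g,\diag q-qq^\top\rangle+\langle M,pq^\top\rangle .
\]
Let $\bar c(p,q)$ be the midpoint of the range of $\langle M(p,q),\cdot\rangle$ over $\Pi(p,q)$. It is continuous, because the value of a finite transport problem is continuous in its cost and marginals. Define
\[
\widehat g=g(\widehat p,\widehat q)-\frac{u(\widehat p,\widehat q)-\bar c(\widehat p,\widehat q)}s .
\]
Its bias is $\{\bar c(p,q)-\langle M(p,q),\gamma\rangle\}/s+o(1/s)$, which is at most $(\kappa(g)+o(1))/s$ in absolute value. Its variance is $O(1/s)$, since $g$ is Lipschitz. The strata are independent, so the average of these estimators has variance $O(1/n)$. This proves (b).

\paragraph{Proof of part (c):}
We use a standard Taylor correction by $U$-statistics; see, e.g.,~\cite{RLTV08}. For bounded $s$ the claim is trivial, so assume that $m=\lfloor s\min_t\lambda_t/4\rfloor\ge2r$. Except with probability $O(e^{-cs})$, a given stratum has at least $2m$ draws in each arm. On the exceptional event, estimate its contribution by zero.

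Otherwise, pair the draws from the two arms to form i.i.d.\ indicator vectors $Z_1,\dots,Z_{2m}$ with mean $z=(p_j,q_j)$. Let $\widehat z$ be the mean of the first $m$. For $1\le h<2r$, let $U_h$ be the average of
\[
\frac1{h!}\nabla^hg(\widehat z)\big[Z_{l_1}-\widehat z,\dots,Z_{l_h}-\widehat z\big]
\]
over tuples of distinct indices from the last $m$. Put $\widehat g=g(\widehat z)+\sum_hU_h$.

Given $\widehat z$, the mean of $\widehat g$ is the Taylor polynomial of degree $2r-1$ at $\widehat z$, evaluated at $z$. The bias is therefore at most $C\,\ES\|\widehat z-z\|^{2r}=O(s^{-r})$. Each $U_h$ has conditional variance $O(1/m)$ and conditional mean $O(\|\widehat z-z\|)$. Hence $\widehat g$ has mean squared error $O(1/s)$. Averaging over the independent strata gives RMSE $O(n^{-1/2}+s^{-r})$.

If $g$ is separable, then so is $\theta_g$, and Corollary~\ref{cor:minimax} with $\lambda_t=\pi_t$ gives the design-based claim. \qed

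\section{Discussion}\label{sec:discussion}

For separable estimands and the designs considered here, a sampling guarantee that holds at the empirical law of each arm has a design-based counterpart. This explains why the quadratic barrier could be broken for the average treatment effect. For the non-separable estimands in Theorem~\ref{thm:price}, the barrier comes from the unobservable pairing of potential outcomes, and no design or estimator removes it. An analyst who needs root-$n$ accuracy with many strata must then change the estimand, restrict the pairing, or adopt a sampling model.

Three questions remain open. First, Corollary~\ref{cor:minimax} requires a model that constrains the arms separately. It would be useful to know which joint constraints, such as smoothness of the treatment effect, also allow transfer. Second, we have not optimized the rate $\pi_t/2$ in the exponential inequality. Third, the positive results do not cover matched pairs or other designs that violate~\eqref{eq:overlap}, although the lower bounds in Theorems~\ref{thm:rate} and~\ref{thm:price} do.

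\appendix

\section{Construction of the resampled arms: Proof of Lemma~\ref{lem:construction}}\label{app:construction}

If $T_i=t$, set $A_i=t$ with probability $\pi_t/e_{it}$, and set $A_i=0$ otherwise. Given the assignments and labels of earlier units, the event $A_i=t$ has probability $e_{it}\cdot\pi_t/e_{it}=\pi_t$. This proves (a).

Next, if $A_i=t\ge1$, draw a positive count with probability $a_t/\pi_t$. The two stages together retain the unit with probability $a_t/e_{it}$, so they realize Step I and satisfy (b).

Finally, the $\Nt_{it}$ are independent over $i$. Each is positive with probability $a_t=1-e^{-\lambda_t}$, and then has the conditioned Poisson law. They are therefore i.i.d.\ $\Poi(\lambda_t)$, which proves (c). \qed

\section{Proofs of corollaries}\label{app:corollaries}

\subsection{Proof of Corollary~\ref{cor:minimax}}

Let a possibly joint sampling estimator $\Phi$ have RMSE at most $\varepsilon$ on the class. Fix a reference population in the class, with arm laws $P_u^\circ$. Define $\phi_t$ by applying $\Phi$ to $\D_t$ together with samples simulated from $P_u^\circ$ for $u\ne t$, and then subtracting $\sum_{u\ne t}\theta_u(P_u^\circ)$.

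The hybrid population belongs to the class, so $\phi_t$ estimates $\theta_t(P_t)$ with RMSE at most $\varepsilon$. By Lemma~\ref{lem:construction}(c) and Jensen's inequality, so does $\E[\phi_t(\Dt_t)\mid T]$. Minkowski's inequality gives RMSE at most $K\varepsilon$ for the sum. \qed

\subsection{Proof of Corollary~\ref{cor:adjust}}

The two halves of $\D_t$ have independent counts $N_{it}^h\sim\Poi(\lambda_t/2)$. Direct expansion gives
\[
\widehat\mu_t=\frac1n\sum_iy_i(t)+\frac1{n\lambda_t}\sum_i(N_{it}-\lambda_t)r_{it}+\frac12\sum_{h=1}^2R_t^h,
\]
where
\[
R_t^h=\frac2{n\lambda_t}\sum_i\Big(N_{it}^{3-h}-\frac{\lambda_t}2\Big)\big(f_t^*-\widehat f^{\,h}\big)(x_i).
\]
Conditioning on $\D_t^h$ shows that $\ES R_t^h=0$ and $\ES(R_t^h)^2\le2\varepsilon_t^2/(n\lambda_t)$. The linear term has variance $\|r_{\cdot t}\|_n^2/(n\lambda_t)$. Unbiasedness and part (b) follow from Theorem~\ref{thm:transfer}. Part (a) follows from Proposition~\ref{prop:clt} with $\psi_{i1}=r_{i1}$ and $\psi_{i2}=-r_{i2}$, since its oracle is then $\widehat\tau_{\rm oracle}$. \qed

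\subsection{Proof of Corollary~\ref{cor:odds}}

Draw the units i.i.d.\ with marginals $\Ber(2/3)$ and $\Ber(1/3)$. Consider the two couplings in which both outcomes equal one with probability $0$ or $1/3$. The data have the same law under both, and the population lies in $\mathcal P$ with probability tending to one.

For a $C^2$ function $g$, the standard deviation of $\theta_g$ is $O(n^{-1/2})=o(1/s)$. By~\eqref{eq:expansion}, the quantity $s\{\theta_g-g(\frac23,\frac13)\}$ converges in probability to a constant under each coupling. The two constants differ by $\frac13\partial_p\partial_qg(\frac23,\frac13)$.

\paragraph{The Mantel--Haenszel ratio:}
The functions $p(1-q)$ and $q(1-p)$ have values $4/9$ and $1/9$, and both have mixed derivative $-1$. Hence the two limits of $s(\beta_{\rm MH}-\log4)$ differ by $\frac13(9-\frac94)=\frac94$.

\paragraph{The logistic coefficient:}
For $\beta>0$, the optimal intercept in stratum $j$ gives fitted probabilities with sum $p_j+q_j$ and log odds ratio $\beta$. Solving a quadratic equation shows that their difference is $D(p_j+q_j,\beta)$, where
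\[
D(u,\beta)=\zeta-\sqrt{\zeta^2-u(2-u)},\qquad\zeta=\coth(\beta/2).
\]
This function is smooth for $u\in[0,2]$ and $\beta>0$. The profiled loss is convex, and its first-order condition is
\[
G(\beta):=\frac1d\sum_j\big\{p_j-q_j-D(p_j+q_j,\beta)\big\}=0.
\]
At $(u,\beta)=(1,\log4)$ we have $D=1/3$, $\partial_u^2D=-3/4$ and $\partial_\beta D=2/9$. Therefore $sG(\log4)$ has two limits that differ by $1/4$, and $G'(\log4)\to-2/9$ in probability. Since $G''$ is bounded near $\log4$,
\[
\beta_{\rm LR}=\log4+\tfrac92G(\log4)+o_\Prob(1/s).
\]
The two limits of $s(\beta_{\rm LR}-\log4)$ thus differ by $9/8$.

\paragraph{Conclusion:}
For either estimand, the two limits are more than one apart. With probability tending to one, being within $1/(2s)=d/(2n)$ of the estimand confines the estimator to one of two disjoint intervals, according to the coupling. The estimator has the same law in both cases, so it succeeds with probability at most $1/2+o(1)$ under one of them.

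In the sampling model, divide the success and failure counts in each stratum and arm by $\lambda_ts$. Products across the two arms are unbiased for $p_j(1-q_j)$ and $q_j(1-p_j)$, with variance $O(1/s)$. Their averages over strata have variance $O(1/n)$. Both targets are bounded away from zero on $\mathcal P$, which gives the root-$n$ rate for $\beta_{\rm MH}$. \qed

\end{document}
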